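# The Price of Normal Robustness on a Data Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie on a manifold, a natural defense is to make the classifier insensitive to perturbations normal to it. We ask whether this defense can attain the optimal adversarial risk. We prove that it does so for every binary distribution exactly when the manifold is *extrinsically symmetric*, that is, invariant under reflection in each of its normal spaces. On such a manifold nothing is lost at any budget below the reach. On every other manifold, at every budget up to one seventh of the reach, some distribution has optimal risk $0$ while the defense has risk at least $1/2$. We also determine the size of the loss. The defense matches the best unrestricted classifier facing the budget $\epsilon+S^2\epsilon^5/72+O(\epsilon^7)$, where $S$ is the norm of the covariant derivative of the second fundamental form, and no smaller budget suffices. For bounded densities, the worst excess risk has order exactly $\epsilon^4$.

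## 1 Introduction

Zhang et al. [19, 20] split adversarial perturbations into those along the data manifold and those normal to it. They showed that once the normal risk vanishes, the adversarial risk at budget $\epsilon$ is at most the standard risk plus the in-manifold risk at budget $2\epsilon$. This led them to propose training against normal perturbations. The ideal outcome of such training is a classifier whose prediction is constant along normal directions.

Their bound compares different risks of one classifier. It does not say whether classifiers of this kind include the most robust ones. A normal perturbation seems to carry no information about the label, so one might expect that ignoring it costs nothing. On a curved manifold, however, two points whose attack balls are disjoint can both be pushed into the same normal space. A classifier that is constant on that space must then fail on one of them.

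In this paper, we determine on which manifolds this happens and how much it costs. Curvature alone is harmless: spheres, Clifford tori, rotation groups and Grassmannians incur no loss. The loss comes from the *variation* of the second fundamental form, and it is present at each individual budget below a fixed fraction of the reach.

### 1.1 Related Works

**Manifold-based Defenses.** On-manifold and off-manifold attacks were studied in [10, 17], and defenses such as [14] project the input onto a learned manifold. Dobriban et al. [5] showed that projection loses nothing when the data lie in a coordinate subspace. For curved manifolds, the projection step in [19] bounds the best normally robust risk at budget $\epsilon$ by the unrestricted optimum at budget $2\epsilon$. That step estimates how far the projection of a perturbed point lies from the original point. Even on the unit circle, such an estimate cannot improve on $\epsilon+\epsilon^3/8+O(\epsilon^5)$. We are not aware of an earlier sharp comparison on curved manifolds.

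**Optimal Adversarial Risk.** The optimal binary risk is governed by which pairs of attack sets intersect [3, 13]. For randomized multiclass classifiers, higher intersections matter too [9]. Lemma 2 and Corollary 1 use these ideas.

**Symmetric Submanifolds.** Extrinsically symmetric submanifolds were classified by Ferus [8], and are characterized by a parallel second fundamental form [8, 16]. We use this characterization and the description of their maximal tori in [6]. Our proofs give a further characterization by a diameter condition at one fixed scale.

## 2 THE PRICE OF NORMAL ROBUSTNESS

### 2.1 Data Manifold

Let $\mathcal M\subset\mathbb R^D$ be a compact connected smooth submanifold without boundary, of dimension $d\ge1$. Write $T_z$ and $N_z$ for its tangent and normal spaces at $z$, and $B_\epsilon(x)$ for the open Euclidean ball. The *reach* $\tau>0$ is the largest number such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point $\pi(x)\in\mathcal M$.

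Let $\alpha$ be the second fundamental form, and let $A_\nu$ be the shape operator of a normal vector $\nu$. The tensor $\nabla\alpha$ is symmetric by the Codazzi equation. Put
$$S=\max\{|\nabla\alpha(e,e,e)|:\ z\in\mathcal M,\ e\in T_z,\ |e|=1\}.$$
All multilinear maps carry the operator norm. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal [1], so $\|\nabla\alpha\|\le S$.

We call $\mathcal M$ *extrinsically symmetric* if, for each $z\in\mathcal M$, it is invariant under the orthogonal reflection in $z+N_z$. This holds if and only if $S=0$ [8, 16].

### 2.2 Robustness and Risk

Let $p$ be a distribution on $\mathcal M\times\{-1,1\}$. A score function is a continuous map $f:\mathbb R^D\to\mathbb R$. As in [19], its adversarial risk is
$$R_{adv}(f,\epsilon)=p\{(x,y):\ \exists x'\in B_\epsilon(x),\ f(x')y\le0\}.$$

**Definition 1 (Normal Stability).** A score function $f$ is *normally stable* at budget $\epsilon$ if its sign is constant on each normal disc $\{z+\nu:\nu\in N_z,\ |\nu|\le\epsilon\}$, $z\in\mathcal M$.

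For such an $f$, the normal adversarial risk of [19] equals the standard risk under every $p$. We do not ask that the normal risk be zero, since that would also forbid ordinary misclassification.

**Definition 2 (Optimal Risks).** Let $R^*(p,\epsilon)$ be the infimum of $R_{adv}(f,\epsilon)$ over all score functions. Let $R^\perp(p,\epsilon)$ be the infimum over those that are normally stable at budget $\epsilon$.

Constant classifiers are stable, so $0\le R^*\le R^\perp\le1/2$.

**Definition 3 (Caps and Effective Budget).** For $0<\epsilon<\tau$, the *cap* at $z\in\mathcal M$ consists of the data points that can be pushed into the normal disc at $z$:
$$C_\epsilon(z)=\{x\in\mathcal M:\ z\in\pi(B_\epsilon(x))\}.$$
The *effective budget* is $\rho(\epsilon)=\frac12\sup_z\operatorname{diam}C_\epsilon(z)$, with diameters measured in $\mathbb R^D$.

### 2.3 Main Result: A Dichotomy

**Theorem 1 (Dichotomy).**

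(i) If $\mathcal M$ is extrinsically symmetric, then $R^\perp(p,\epsilon)=R^*(p,\epsilon)$ for every $p$ and every $0<\epsilon<\tau$.

(ii) Otherwise, for every $0<\epsilon\le\tau/7$ there is a $p$ with $R^*(p,\epsilon)=0$ and $R^\perp(p,\epsilon)=1/2$.

**Remark:**

1. The proof of (i) converts any $f$ into a normally stable classifier that is robustly correct wherever $f$ is. The conversion does not depend on $p$.
2. A Taylor expansion would give (ii) only below a threshold depending on higher derivatives of $\mathcal M$. Our threshold depends on the reach alone. Thus optimality at *one* budget $\epsilon\le\tau/7$ implies optimality at *all* budgets below $\tau$.

The loss in (ii) is as large as possible. The next two theorems show that it is small when measured in budget, or when the data have a bounded density.

**Theorem 2 (Sharp Budget).** Let $0<\epsilon\le\tau/7$ and $r>0$. The inequality $R^\perp(p,\epsilon)\le R^*(p,r)$ holds for all $p$ if and only if $r\ge\rho(\epsilon)$. Moreover,
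$$\epsilon\le\rho(\epsilon)\le\epsilon+\frac{S^2\epsilon^5}{45},\qquad \rho(\epsilon)=\epsilon+\frac{S^2\epsilon^5}{72}+O(\epsilon^7)\quad(\epsilon\to0).$$

**Theorem 3 (Bounded Densities).** Fix $\Lambda>1$. Let $\mathcal P_\Lambda$ be the set of distributions whose $x$-marginal has density at most $\Lambda$ with respect to the normalized volume $\mu$ of $\mathcal M$. For $0<\epsilon\le\tau/7$,
$$\sup_{p\in\mathcal P_\Lambda}\big(R^\perp(p,\epsilon)-R^*(p,\epsilon)\big)\le\frac{\Lambda dS^2\epsilon^4}{20}.$$
If $S>0$, the supremum is at least $c\epsilon^4$ for all small $\epsilon$, where $c=c(\mathcal M,\Lambda)>0$.

### 2.4 Randomized Classifiers with More Labels

A randomized classifier is a map $F$ from $\mathbb R^D$ to probability vectors on the labels. Its risk is $\mathbb E[1-\inf_{x'\in B_\epsilon(x)}F_y(x')]$. We call it normally stable if it is constant on each normal disc of radius $\epsilon$.

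**Corollary 1.** Suppose there are at least three labels, and fix $0<\epsilon\le\tau/7$. Normally stable randomized classifiers achieve the optimal randomized risk for all distributions if and only if $\mathcal M$ is a round sphere in a $(d+1)$-dimensional affine subspace.

### 2.5 Proofs of Theorems 1 and 2

All statements are scale invariant, so **in every proof we take $\tau=1$**. Here we state three lemmas, outline the proof of Theorem 1, and prove Theorem 2. The appendices contain all remaining proofs.

**Lemma 1 (Caps Are Graphs).** The part of $\mathcal M$ in the cylinder $\{z+u+\nu: u\in T_z,\ \nu\in N_z,\ |u|<1,\ |\nu|<1\}$ is the graph of a smooth map $h_z$ on the open unit ball of $T_z$. It satisfies
$$|h_z(u)|\le1-\sqrt{1-|u|^2},\qquad\|Dh_z(u)\|\le\frac{|u|}{\sqrt{1-|u|^2}}.$$
For $\epsilon<1$, we have $C_\epsilon(z)=\{z+u+h_z(u):|u|<\epsilon\}$.

In particular, $\rho(\epsilon)<0.15$ when $\epsilon\le1/7$. Let $\omega_z(u)=\frac12(h_z(u)-h_z(-u))$ be the odd part of $h_z$. The two graph points over $\pm u$ are at distance $2\sqrt{|u|^2+|\omega_z(u)|^2}$. Hence
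$$\rho(\epsilon)^2\ge\epsilon^2+|\omega_z(u)|^2\qquad\text{whenever }|u|=\epsilon.\tag{1}$$

Write $E_\pm(f,r)=\{x\in\mathcal M:\pm f>0\text{ on }B_r(x)\}$ for the two closed sets on which $f$ predicts robustly. They are at distance at least $2r$, since otherwise the midpoint of a close pair would receive both signs.

**Lemma 2 (Reduction).** Suppose $\rho=\rho(\epsilon)<1$.

(a) If $f$ is normally stable at budget $\epsilon$, no cap meets both $E_+(f,\epsilon)$ and $E_-(f,\epsilon)$.

(b) If $E_+,E_-\subset\mathcal M$ are at distance at least $2\rho$, then some $f$ that is normally stable at budget $\epsilon$ has $E_\pm\subset E_\pm(f,\epsilon)$.

(c) If $0<r<\rho$, some $p$ has $R^*(p,r)=0$ and $R^\perp(p,\epsilon)=1/2$.

**Lemma 3 (The Odd Part).** We have $D^3\omega_z(0)=\nabla\alpha|_z$. For $\epsilon\le1/7$,
$$W:=\max_{z,\ |u|\le\epsilon}\|D^3\omega_z(u)\|\le\frac{S}{(1-\epsilon^2)^2(1-8\epsilon^2)}\le\frac54S.$$

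Since $\omega_z$ and its first two derivatives vanish at $0$, it follows that for $|u|\le\epsilon$,
$$\|D^2\omega_z(u)\|\le W\epsilon,\qquad\|D\omega_z(u)\|\le W\epsilon^2/2,\qquad|\omega_z(u)|\le W\epsilon^3/6.\tag{2}$$

#### 2.5.1 Proof Sketch of Theorem 1

By Lemma 2, the question is whether $\rho(\epsilon)=\epsilon$. On a symmetric manifold, we show that the caps are images of the unit balls of a parallel field of norms. The triangle inequality for the resulting Finsler metric bounds their diameter.

Conversely, if $\rho(\epsilon)=\epsilon$, then (1) makes every $\omega_z$ vanish on the sphere $|u|=\epsilon$. We differentiate this identity twice along a geodesic on which $|\nabla\alpha|$ attains its maximum $S$. If $S>0$, this forces $\omega_z$ to bend too much in one direction to return to zero at radius $\epsilon$. The full proof is in Appendix B.

#### 2.5.2 Proof of Theorem 2

**The Least Budget Is $\rho$.** Apply Lemma 2(b) to $E_\pm(f,r)$ when $r\ge\rho$, and apply Lemma 2(c) when $r<\rho$.

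**Upper Bound.** Write two points of $C_\epsilon(z)$ as $x=z+u+h_z(u)$ and $x'=z-v+h_z(-v)$. Put $s=|u-v|$ and $\lambda=\epsilon/\sqrt{1-\epsilon^2}$. We have $|u+v|^2\le4\epsilon^2-s^2$, and
$$h_z(u)-h_z(-v)=h_z(u)-h_z(v)+2\omega_z(v).$$
Lemma 1 and (2) give
$$|x-x'|^2\le4\epsilon^2-s^2+\Big(\lambda s+\frac{W\epsilon^3}{3}\Big)^2\le4\epsilon^2+\frac{W^2\epsilon^6}{9(1-\lambda^2)},$$
where the last step maximizes over $s$. Since $\lambda^2\le1/48$ and $W\le5S/4$,
$$\rho^2-\epsilon^2\le\frac{W^2\epsilon^6}{36(1-\lambda^2)}\le\frac2{45}S^2\epsilon^6.\tag{3}$$
Dividing by $\rho+\epsilon\ge2\epsilon$ gives the uniform bound.

**The Constant Is Sharp.** Lemma 3 gives $W\le S(1+O(\epsilon^2))$, so (3) yields $\rho^2\le\epsilon^2+S^2\epsilon^6/36+O(\epsilon^8)$. Choose $(z,e)$ attaining $S$. Since $\omega_z$ is odd, $\omega_z(\epsilon e)=\epsilon^3\nabla\alpha(e,e,e)/6+O(\epsilon^5)$. Now (1) gives the matching lower bound, and we take square roots. ∎

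## 3 EXAMPLES

**No Loss.** Round spheres, including the unit circle used in the experiments of [19], are extrinsically symmetric. So are products of circles in orthogonal planes. The group $SO(n)\subset\mathbb R^{n\times n}$ is another example, with normal reflection $X\mapsto X^\top$ at the identity. So is the Grassmannian of rank-$k$ orthogonal projections, with reflection $X\mapsto(2P-I)X(2P-I)$ at $P$.

**Plane Curves.** For a closed plane curve, $S$ is the maximum absolute derivative of the curvature with respect to arc length. Thus every noncircular ellipse falls under Theorem 1(ii), however small its eccentricity.

**Translates of a Signal.** Homogeneity does not suffice. The translates of a two-frequency signal form the curve $\gamma(t)=(e^{it},e^{2it})\subset\mathbb R^4$. Here $|\gamma'|^2=5$, $|\gamma'''|^2=65$ and $\langle\gamma''',\gamma'\rangle=-17$. Hence $S^2=(65-17^2/5)/5^3=36/625$, and
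$$\rho(\epsilon)=\epsilon+\epsilon^5/1250+O(\epsilon^7).$$

## 4 CONCLUSION

Ignoring normal perturbations is optimal for all binary distributions exactly on extrinsically symmetric manifolds. Elsewhere it costs a fifth-order term in the budget and, for bounded densities, a fourth-order term in the worst-case risk. These results concern population risks under Euclidean attacks. We have not determined whether Theorem 1(ii) also holds at each budget between $\tau/7$ and $\tau$.

## Appendix A: PROOFS OF LEMMAS 1–3

We use three standard facts about a manifold of reach $1$.

- **(F1)** The map $\pi$ is continuous, $w-\pi(w)\in N_{\pi(w)}$, and $\pi(z+\nu)=z$ for $\nu\in N_z$ with $|\nu|<1$. For $x,z\in\mathcal M$, the $N_z$-component of $x-z$ has length at most $|x-z|^2/2$ [7].
- **(F2)** $\|\alpha\|\le1$, and hence $\|A_\nu\|\le|\nu|$ [12].
- **(F3)** The largest principal angle $\vartheta$ between $T_x$ and $T_z$ satisfies $\sin(\vartheta/2)\le|x-z|/2$ [4].

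**Proof of Lemma 1.** Let $x=z+u+\nu\in\mathcal M$ with $|u|=\sin\theta$, $0\le\theta<\pi/2$, and $|\nu|\le1$. By (F1), $2|\nu|\le|u|^2+|\nu|^2$, so $|\nu|\le1-\cos\theta<1$. Then $|x-z|\le2\sin(\theta/2)$, and (F3) bounds the angle between $T_x$ and $T_z$ by $\theta$.

Thus $x\mapsto u$ is a proper local diffeomorphism from the part of $\mathcal M$ in the cylinder to the unit ball. It is therefore a covering, and its fibre over $0$ is $\{z\}$. This gives $h_z$ and both bounds.

If $x=z+u+h_z(u)$ with $|u|<\epsilon$, then $z+h_z(u)$ lies in $B_\epsilon(x)$ and projects to $z$. Conversely, let $w$ range over $B_\epsilon(x)$, and split $x-\pi(w)$ into tangent and normal parts at $\pi(w)$. The tangent part equals that of $x-w$, so it is shorter than $\epsilon$. The length of the normal part is continuous in $w$ and vanishes at $w=x$. By the first paragraph it never equals $1$. Hence $x$ lies in the graph at $\pi(w)$. ∎

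**Proof of Lemma 2.** (a) If $z=\pi(w)$ with $w\in B_\epsilon(x)$, then $|w-z|\le|w-x|<\epsilon$. So $f(z)$ and $f(w)$ have the same sign. A cap meeting both sets would give $f(z)$ both signs.

(b) Two points $x,x'$ of one cap are at distance strictly less than $2\rho$. Otherwise, since caps are open in $\mathcal M$, the point $x$ is a local maximum of the distance from $x'$. Then $x'-x\in N_x$, and (F1) gives $|x-x'|\ge2>2\rho$, a contradiction.

Consequently the sets $U_\pm=\pi\big(\bigcup_{x\in E_\pm}B_\epsilon(x)\big)$ are disjoint. They are open in $\mathcal M$, because a point $z+\nu$ can be moved continuously with its foot $z$. Put
$$g=\operatorname{dist}(\cdot,\mathcal M\setminus U_+)-\operatorname{dist}(\cdot,\mathcal M\setminus U_-),$$
or $g=\pm1$ if $U_\pm=\mathcal M$. Any continuous extension of $g\circ\pi$ from the closed $\epsilon$-neighborhood of $\mathcal M$ is the required $f$.

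(c) Choose $x_+,x_-$ in one cap with $|x_+-x_-|>2r$, and put mass $1/2$ on each of $(x_\pm,\pm1)$. The score $f(w)=|w-x_-|-|w-x_+|$ has zero risk at budget $r$. By (a), every stable classifier fails on one of the two points. ∎

**Proof of Lemma 3.** Fix $z$ and write $h=h_z$, $P=Dh(u)$ and $H=D^2h(u)$. The parametrization $X(u)=z+u+h(u)$ has directional derivatives $X_a=a+Pa$ and
$$X_{ab}=H(a,b)=X_{J(P)H(a,b)}+\alpha(X_a,X_b),\qquad J(P)=(I+P^\top P)^{-1}P^\top.$$
Define $L(a+\nu)=\nu-Pa$ for $a\in T_z$ and $\nu\in N_z$. This map annihilates $T_{X(u)}$ and fixes $N_z$, so $L\alpha(X_a,X_b)=H(a,b)$. Differentiate the displayed identity in a direction $c$ and apply $L$. This gives
$$D^3h(a,b,c)=L\,\nabla\alpha(X_a,X_b,X_c)+\sum_{\text{cyclic}}H\big(J(P)H(a,b),c\big).\tag{4}$$
At $u=0$, it says $D^3\omega_z(0)=D^3h(0)=\nabla\alpha|_z$.

Let $k=(1-\epsilon^2)^{-1}$ and $|u|\le\epsilon$. By Lemma 1, $\|J(P)\|\le\|P\|\le\sqrt k\,\epsilon$, and both $\|L\|$ and $\|DX\|$ are at most $\sqrt k$. Hence $\|H\|\le k^{3/2}$, and the first term of (4) has norm at most $k^2S$. The identity
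$$J(P)-J(\tilde P)=(I+P^\top P)^{-1}\big[(P-\tilde P)^\top+P^\top(\tilde P-P)\tilde P^\top\big](I+\tilde P\tilde P^\top)^{-1}$$
shows that $J$ is $k$-Lipschitz on the matrices of norm at most $\sqrt k\,\epsilon$.

The map $u\mapsto h(-u)$ is the graph function of the reflection of $\mathcal M$ in $z+N_z$. That manifold has the same reach and the same $S$, so its graph function satisfies (4) with the same bounds. Taking half the difference of the two equations yields
$$\|D^3\omega_z\|\le k^2S+3k^4\|D\omega_z\|+6k^2\epsilon\|D^2\omega_z\|.$$
The inequalities (2) follow from the definition of $W$ alone. Since $k\le49/48$, we obtain
$$W\le k^2S+\big(\tfrac32k^4+6k^2\big)\epsilon^2W\le k^2S+8\epsilon^2W.$$
Finally, $(49/48)^2\cdot49/41<5/4$. ∎

## Appendix B: PROOF OF THEOREM 1

**Proof of (i).** By (1) and Lemma 2(b), it suffices to show that any two points of a cap are at distance less than $2\epsilon$, for every $\epsilon<1$.

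The normal reflections generate a transitive group of Euclidean isometries of $\mathcal M$, with compact closure $\mathcal G$. They make $\mathcal M$ a symmetric space, and products of two reflections realize parallel transport along geodesics. Every geodesic through $z$ lies in a maximal flat torus through $z$.

By [6], each maximal torus is a product of round circles in mutually orthogonal planes. On its tangent space $\mathfrak a\subset T_z$, we therefore have
$$\exp_z\Big(\sum_it_ie_i\Big)=z+\sum_ir_i\big(\sin a_i\;e_i+(1-\cos a_i)\,n_i\big),\qquad a_i=t_i/r_i,\tag{5}$$
where all the $e_i$ and $n_i$ together are orthonormal. The torus is totally geodesic, so $n_i/r_i=\alpha(e_i,e_i)\in N_z$. By (F2), $r_i\ge1$.

Define the $\mathcal G$-invariant family of open sets
$$\Omega_z=\{v\in T_z:\ |\exp_z(2sv)-z|<2\epsilon\text{ for all }s\in[0,1]\}.$$
Put $Q(t)=\sum_ir_i^2\sin^2a_i$. By (5), $|\exp_z(2t)-z|^2=4Q(t)$. Since $r_i>\epsilon$,
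$$\Omega_z\cap\mathfrak a=\{t:\ Q(t)<\epsilon^2,\ |a_i|<\pi/2\text{ for all }i\}.$$

We have $C_\epsilon(z)\subset\exp_z\Omega_z$. Indeed, write a point of the cap in the form (5) with $|a_i|\le\pi$. Its tangent part has squared length $Q(t)<\epsilon^2$. Its normal part is shorter than $1\le r_i$, which forces $|a_i|<\pi/2$.

**Lemma 4.** The set $\Omega_z$ is convex.

*Proof.* We first treat $\Omega_z\cap\mathfrak a$. This is a bounded star-shaped domain with smooth boundary, on which $Q=\epsilon^2$. It is convex if the Hessian of $Q$ is positive definite on each tangent space of the boundary. With $s_i=\sin^2a_i$, we must show that
$$\sum_i(1-2s_i)v_i^2>0\qquad\text{if }v\ne0\text{ and }\sum_ir_i\sin(2a_i)v_i=0.\tag{6}$$
This is clear if all $s_i<1/2$. Otherwise, say $s_1\ge1/2$, and put $\sigma=1-s_1>0$. Then
$$\sum_{i>1}r_i^2s_i=\epsilon^2-r_1^2s_1<\sigma,$$
so $s_i<\sigma\le1/2$ for $i>1$. As $\sin2a_1\neq0$, some $v_i$ with $i>1$ is nonzero. Hence $V=\sum_{i>1}(1-2s_i)v_i^2>0$, which settles the case $\sigma=1/2$.

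For $\sigma<1/2$, the constraint in (6) and Cauchy–Schwarz give
$$4r_1^2\sigma(1-\sigma)v_1^2\le V\sum_{i>1}4r_i^2s_i\frac{1-s_i}{1-2s_i}<4V\sigma\frac{1-\sigma}{1-2\sigma}.$$
Thus $(1-2\sigma)v_1^2<V$, which is (6).

Let $K$ be the identity component of the stabilizer of $z$ in $\mathcal G$, and let $\Pi:T_z\to\mathfrak a$ be the orthogonal projection. Every $K$-orbit meets $\mathfrak a$. By Kostant's convexity theorem [11], for $t\in\mathfrak a$ the set $\Pi(Kt)$ is the convex hull of the Weyl group orbit of $t$. Therefore $\Pi(\Omega_z)\subset\Omega_z\cap\mathfrak a$, and
$$\Omega_z=\bigcap_{g\in K}g\,\Pi^{-1}(\Omega_z\cap\mathfrak a).$$
This is an intersection of convex sets. ∎

The set $\Omega_z$ is also bounded and centrally symmetric, so it is the open unit ball of a norm $\Phi$. Let $x=\exp_zv$ and $x'=\exp_zv'$ with $v,v'\in\Omega_z$.

Choose a smooth strongly convex norm $\Psi\ge\Phi$ on $T_z$, invariant under the stabilizer of $z$, with $\Psi(v)+\Psi(v')<2$. Such a norm is obtained by approximating $\Phi$ from above and averaging the square over the stabilizer. Transport $\Psi$ by $\mathcal G$ to a Finsler metric on $\mathcal M$.

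This metric is invariant under parallel transport, so its geodesics are the Riemannian ones (it is a Berwald metric; see [18]). Indeed, its Euler–Lagrange equation says that the covector $d\Psi^2(\gamma')$ is parallel along $\gamma$, and strong convexity then makes $\gamma'$ parallel.

The broken geodesic from $x$ through $z$ to $x'$ has $\Psi$-length less than $2$. By the Hopf–Rinow theorem [2], there is a single geodesic from $x$ to $x'$ that is no longer. So $x'=\exp_x(2w)$ with $\Psi(w)<1$. Then $w\in\Omega_x$, and the definition of $\Omega_x$ gives $|x-x'|<2\epsilon$. ∎

**Proof of (ii).** By Lemma 2(c), it suffices to prove $\rho(\epsilon)>\epsilon$. This follows from (1) and the next lemma.

**Lemma 5 (Rigidity at One Scale).** Let $0<\epsilon\le1/7$. If $\omega_z(u)=0$ for every $z\in\mathcal M$ and every $u\in T_z$ with $|u|=\epsilon$, then $S=0$.

*Proof.* Suppose $S>0$, and choose $(z,e)$ attaining $S$. Let $\gamma$ be the geodesic with $\gamma(0)=z$ and $\gamma'(0)=e$. By hypothesis,
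$$\nu(t):=h_{\gamma(t)}(\epsilon\gamma'(t))=h_{\gamma(t)}(-\epsilon\gamma'(t)).$$
This normal field is smooth by the implicit function theorem. With $m=\gamma+\nu$, both curves $x_\pm=m\pm\epsilon\gamma'$ lie in $\mathcal M$.

From now on we evaluate at $t=0$ and write $h=h_z$, $\omega=\omega_z$ and $n=\alpha(e,e)$. We have
$$\gamma''=n,\qquad\gamma'''=-A_ne+\nabla\alpha(e,e,e).$$
The tangent parts of $m'$ and $m''$ are
$$w=e-A_\nu e,\qquad b=-(\nabla_eA)_\nu e-2A_{\nabla_e^\perp\nu}\,e.$$
So the $T_z$-coordinates of $x_\pm$ have value $\pm\epsilon e$, velocity $w$ and acceleration $b\mp\epsilon A_ne$.

For small $t$, both curves lie in the graph of $h$. Differentiating the two graph equations once and averaging gives
$$\nabla_e^\perp\nu=D\omega(\epsilon e)\,w.$$
Differentiating them twice gives
$$(m'')^\perp\pm\epsilon\nabla\alpha(e,e,e)=D^2h(\pm\epsilon e)(w,w)+Dh(\pm\epsilon e)(b\mp\epsilon A_ne).$$
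Half the difference of these equations is
$$\epsilon\nabla\alpha(e,e,e)=D^2\omega(\epsilon e)(w,w)+\tfrac12\big(Dh(\epsilon e)-Dh(-\epsilon e)\big)b-\epsilon D\omega(\epsilon e)A_ne.\tag{7}$$

Lemma 1, (F2) and (2) with $W\le5S/4$ give
$$|w-e|\le|\nu|\le0.51\epsilon^2,\qquad|w|\le1.02,\qquad|\nabla_e^\perp\nu|\le0.64S\epsilon^2,\qquad|b|\le1.8S\epsilon^2.$$
Also $\|Dh(\pm\epsilon e)\|\le1.02\epsilon$. The last two terms of (7) therefore have lengths at most $1.84S\epsilon^3$ and $0.63S\epsilon^3$. Replacing $(w,w)$ by $(e,e)$ in the first term changes it by at most $1.29S\epsilon^3$. Hence
$$|D^2\omega(\epsilon e)(e,e)-\epsilon\nabla\alpha(e,e,e)|\le4S\epsilon^3.$$

Set $\psi(t)=\langle\omega(te),\nabla\alpha(e,e,e)\rangle/S$. We have shown that $\psi''(\epsilon)\ge\frac{45}{49}S\epsilon$. Moreover $\psi(0)=\psi'(0)=\psi''(0)=0$, and $\psi'''\le W_0:=5S/4$ on $[0,\epsilon]$. Taylor's formula gives
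$$
\begin{aligned}
\psi(\epsilon)&=\frac{W_0\epsilon^3}{6}-\int_0^\epsilon\frac{(\epsilon-t)^2}{2}\big(W_0-\psi'''(t)\big)\,dt\\
&\ge\frac{W_0\epsilon^3}{6}-\frac{\epsilon^2}{2}\big(W_0\epsilon-\psi''(\epsilon)\big)\\
&\ge\Big(\frac{45}{98}-\frac5{12}\Big)S\epsilon^3>0.
\end{aligned}
$$
This contradicts $\omega(\epsilon e)=0$. ∎

## Appendix C: PROOF OF THEOREM 3

**Upper Bound.** By Theorem 1(i), we may assume $S>0$, so that $\rho=\rho(\epsilon)>\epsilon$. Given $f$, put $E_\pm=E_\pm(f,\epsilon)$. If $E_+$ is empty, a constant classifier does as well as $f$. Otherwise, delete from $E_-$ its points in the shell
$$Z=\{x\in\mathcal M:\ 2\epsilon\le\operatorname{dist}(x,E_+)<2\rho\},$$
and apply Lemma 2(b). The risk increases by at most $\Lambda\mu(Z)$. We bound $\mu(Z)$ by a manifold version of the classical estimate for parallel sets [15].

Let $\varphi=\frac12\operatorname{dist}(\cdot,E_+)^2$ on $\mathcal M$. By (F2), the Hessian of $\frac12|x-a|^2$ on $\mathcal M$ is at most $(1+|x-a|)I$. Where $\operatorname{dist}(\cdot,E_+)<1$, the function $\varphi$ is locally a minimum of such functions with $|x-a|<1$. Hence $\Delta\varphi\le2d$ there, in the sense of distributions.

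At a point of differentiability, $\nabla\varphi$ is the tangent part of $x-a$ for a nearest point $a\in E_+$. By (F1), $|\nabla\varphi|^2\ge4\epsilon^2(1-\rho^2)$ almost everywhere on $Z$. Testing $\Delta\varphi\le2d$ against $\min\{1,(2\rho^2-\varphi)_+/(2\rho^2-2\epsilon^2)\}$ gives
$$\frac{4\epsilon^2(1-\rho^2)}{2(\rho^2-\epsilon^2)}\,\mu(Z)\le2d.$$
By (3) and $\rho<0.15$, we obtain $\mu(Z)\le dS^2\epsilon^4/20$.

**Lower Bound.** Fix $(z_0,e_0)$ attaining $S>0$. Choose a neighborhood $U$ of $z_0$ with $\mu(U)\le1-1/\Lambda$, and an angle $\beta>0$. Take them so small that $|\nabla\alpha(e,e,e)|\ge S/2$ for all unit tangent vectors $e$ over $U$ within angle $3\beta$ of $e_0$. Throughout, $\epsilon$ is sufficiently small.

Suppose $x,x'$ lie in $U$ at distance at least $3\epsilon$ from its boundary, that $x-x'$ is within angle $2\beta$ of $e_0$, and that
$$|x-x'|\le2\epsilon(1+S^2\epsilon^4/400).\tag{8}$$
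We claim that they share a cap. At $z=\pi((x+x')/2)$ their tangent coordinates are opposite, say $\pm u$. Taylor expansion gives $|\omega_z(u)|\ge S|u|^3/13$. If $|u|\ge\epsilon$, then $|x-x'|^2\ge4\epsilon^2(1+S^2\epsilon^4/169)$, contradicting (8). So $x,x'\in C_\epsilon(z)$.

Choose on the order of $\epsilon^{-d}$ points $z_j$, pairwise at least $20\epsilon$ apart, whose $10\epsilon$-neighborhoods in $\mathcal M$ lie in $U$. Set
$$E_+=\bigcup_j\overline{C_\epsilon(z_j)},\qquad E_-=\{x\in\mathcal M:\operatorname{dist}(x,E_+)\ge2\epsilon\}.$$
Let $p$ be uniform on $E_+\cup E_-$, with label $\pm1$ on $E_\pm$. Its density on this set lies between $1$ and $\Lambda$. The score $\operatorname{dist}(\cdot,E_-)-\operatorname{dist}(\cdot,E_+)$ shows that $R^*(p,\epsilon)=0$.

Near $z_j$, use coordinates $v\mapsto z_j+\epsilon v+h_{z_j}(\epsilon v)$ for $|v|\le5$, and divide distances by $\epsilon$. The set $E_+$ becomes the closed unit ball. As $\epsilon\to0$, the rescaled distance converges smoothly off the diagonal to $|v-v'|$, uniformly in $j$.

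For $2\le|v|\le4$, let $a(v)$ be the nearest point of $E_+$ and $\delta(v)$ the rescaled distance to it. By the implicit function theorem, these converge in $C^1$ to $v/|v|$ and $|v|-1$. Hence $\Theta(v)=(3-\delta(v))\,a(v)$ converges in $C^1$ to $(4-|v|)v/|v|$. On $5/2\le|v|\le7/2$, it is therefore injective with absolute Jacobian bounded below.

Consider the layer of points $v$ within angle $\beta$ of $e_0$ that satisfy $2\le\delta(v)\le2+S^2\epsilon^4/800$. It lies in $E_-$ and has coordinate volume of order $\epsilon^4$. For $v$ in this layer, $\Theta(v)\in E_+$, and the rescaled distance between $v$ and $\Theta(v)$ is at most $\delta(v)+2(\delta(v)-2)$. This pair satisfies (8) and the angle condition, so it shares a cap.

By Lemma 2(a), a stable classifier fails on at least one point of each such pair. The bounds on $\Theta$ show that it fails on mass at least a constant times $\epsilon^{d+4}$ near each $z_j$. Summing over $j$ completes the proof. ∎

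## Appendix D: PROOF OF COROLLARY 1

On the unit sphere centered at $0$, a direct computation gives $C_\epsilon(z)\subset B_\epsilon(\sqrt{1-\epsilon^2}\,z)$. Given $F$, define $\tilde F(w)=F(\sqrt{1-\epsilon^2}\,\pi(w))$ on the closed $\epsilon$-neighborhood of the sphere, and arbitrarily elsewhere. Then $\tilde F$ is normally stable and performs at least as well as $F$ on every labeled point.

Conversely, suppose that stability never increases the optimal risk. Take two or three points of one cap, with distinct labels and equal masses. Under a stable classifier, their robust accuracies sum to at most $1$. If their $\epsilon$-balls had no common point, an unrestricted classifier could achieve the sum $2$ for two points. For three points it could achieve $3/2$, by giving probability at least $1/2$ to each label whose ball contains the input. So the balls always have a common point.

The case of two points gives $\rho(\epsilon)=\epsilon$. By Lemma 5, $\mathcal M$ is extrinsically symmetric.

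Now let $u_1,u_2,u_3\in T_z$ have length $\epsilon$, with $\sum_i\lambda_iu_i=0$ for positive weights $\lambda_i$ summing to $1$. By a limiting argument, the three graph points lie in a closed ball of radius $\epsilon$. Write its center as $z+u_0+\nu_0$. Averaging the squared distances gives
$$\epsilon^2+|u_0|^2+\sum_i\lambda_i|h_z(u_i)-\nu_0|^2\le\epsilon^2,$$
so the three values $h_z(u_i)$ coincide. Any two nonparallel directions belong to such a triple. Together with the evenness of $h_z$, this shows that $h_z$ is constant on $|u|=\epsilon$.

In (5), we have $h_z(\epsilon e_i)=\big(r_i-\sqrt{r_i^2-\epsilon^2}\big)n_i$. This vector determines both $r_i$ and $n_i$. The $n_i$ of one torus are orthogonal, so every maximal torus is a single circle. All these circles through $z$ have the same radius and center, and their union $\mathcal M$ is a round sphere. ∎
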